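\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:}\quad}{\hfill$\square$\vspace{1ex}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Short Proof of the PAC-Bayesian Bound for Controller Learning in Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the PAC--Bayes performance bound of Luo,
Pu, Manton, and Zhu for unknown nonlinear systems with unbounded quadratic
cost. The hypotheses and all constants are unchanged. The disturbance is
handled by one pointwise inequality, the state, input, and cost by one rule
for moments, and the data by one application of Markov's inequality. The
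proof needs no disturbance tail estimates, tail integration, closed-loop
growth estimate, or variational formula. It is self-contained and also yields
a smaller constant.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A controller that is selected for its low cost on a few recorded trajectories
may perform worse on new ones. The probably approximately correct
(PAC)--Bayes framework~\cite{mcallester,alquier} bounds this loss of
performance for a randomized selection, in terms of its Kullback--Leibler
(KL) divergence from a prior. It has been applied to robot
policies~\cite{majumdar} and to unknown linear systems with quadratic
cost~\cite{luo-linear,luo-framework}.

Luo, Pu, Manton, and Zhu~\cite[Theorem~1]{luo} recently proved such a bound,
with an explicit constant, for nonlinear dynamics and controllers of
polynomial growth. Theirs is the only earlier proof of this result that we
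know. It derives tail bounds for the disturbance and integrates them to
obtain moments. These pass through a closed-loop growth inequality to the
state, and then to the input and the cost. A logarithmic moment-generating
function estimate, a union bound, and the Donsker--Varadhan inequality
complete the argument.

We keep from~\cite{luo} the plan of bounding the second moment of the cost by
an induction with decreasing moment orders. The other ingredients are
classical. Dominating a power by an exponential is a known way to bound the
moments of a scalar sub-Gaussian variable~\cite[Ch.~1]{buldygin}. The
one-sided exponential estimate for nonnegative variables, which is also used
in~\cite{luo}, appears in~\cite{maurer}. It was combined with PAC--Bayes
arguments in~\cite{vanerven} and~\cite[App.~E]{rivasplata}, and with a finite
parameter grid in~\cite{sucker}. The last line of our proof is the textbook
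proof of Gibbs' inequality, the fact that underlies the Donsker--Varadhan
formula~\cite{alquier}. Our contribution is a shorter route through these
ideas, and none of the cited results is assumed.

\subsection{Contributions}
\begin{itemize}
\item We prove~\cite[Theorem~1]{luo} at full strength in three short steps.
Each takes expectations of pointwise inequalities, and the probability of an
event is estimated only once.
\item We identify three inequalities that serve only to reproduce the
constant of~\cite{luo}. Omitting them improves the bound.
\end{itemize}

\subsection{Notation}
Without a subscript, $\|\cdot\|$ is the Euclidean norm of a vector or the
spectral norm of a matrix. For a random scalar or vector $Y$ and $s>0$, we
write $\|Y\|_s:=(\E\|Y\|^s)^{1/s}$. This quantity is nondecreasing in $s>0$
(Lyapunov's inequality) and obeys the triangle inequality when $s\ge1$
(Minkowski's inequality). For distributions $\cP\ll\cP_0$ on a finite set,
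$\KL(\cP\Vert\cP_0):=\sum_\pi\cP(\pi)\ln[\cP(\pi)/\cP_0(\pi)]$, where the sum
runs over the support of $\cP$. Finally,
$\Gamma(1+s)=\int_0^\infty z^se^{-z}\,dz$. All maps are measurable.

\section{Problem Formulation}\label{sec:problem}

\subsection{Nonlinear System Model}
The setting is that of~\cite{luo}. A controller
$\pi=(\pi_0,\ldots,\pi_{T-1})$ from a finite class $\Pi$ drives the system
\begin{equation}\label{eq:dynamics}
x_{t+1}=f(x_t,u_t,w_t;\theta),\qquad u_t=\pi_t(x_t),
\end{equation}
for $0\le t<T$, with state $x_t\in\mathbb R^{n_x}$, input
$u_t\in\mathbb R^{n_u}$, and i.i.d.\ disturbances $w_t\in\mathbb R^{n_w}$.
The parameter $\theta$ and the initial state $x_0$ are drawn at the start of
each trajectory. The joint law of $(\theta,x_0,w_0,\ldots,w_{T-1})$ is
unknown and does not depend on $\pi$.

\subsection{Assumptions}
Fix constants $a_0,\ldots,a_5\ge0$ and $p_x,p_u,p_w,p_\pi,\sigma_w>0$.

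\begin{assumption}[Growth of the dynamics]\label{ass:system}
For almost every $\theta$ and all $x,u,w$,
\begin{equation*}
\|f(x,u,w;\theta)\|\le a_0+a_1\|x\|^{p_x}+a_2\|u\|^{p_u}+a_3\|w\|^{p_w}.
\end{equation*}
\end{assumption}

\begin{assumption}[Growth of the controllers]\label{ass:controller}
For all $\pi\in\Pi$, $t$, and $x$, we have
$\|\pi_t(x)\|\le a_4+a_5\|x\|^{p_\pi}$.
\end{assumption}

\begin{assumption}[Sub-Gaussian coordinates]\label{ass:noise}
For every coordinate $w_{t,j}$ of $w_t$ and all $\eta\in\mathbb R$, we have
$\E e^{\eta w_{t,j}}\le e^{\eta^2\sigma_w^2/2}$.
\end{assumption}

\subsection{Quadratic Cost and Objective}
Given $Q\succeq0$ and $R\succ0$, a trajectory under $\pi$ has the nonnegative
cost
\begin{equation}\label{eq:cost}
Z_\pi:=\sum_{t=0}^{T}x_t^\top Qx_t+\sum_{t=0}^{T-1}u_t^\top Ru_t .
\end{equation}
Let $C(\pi):=\E Z_\pi$. The objective is to bound the Gibbs expected cost
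$\bar C(\cP):=\sum_\pi\cP(\pi)C(\pi)$ of a distribution $\cP$ on $\Pi$ that
may be chosen after the data are seen.

\section{PAC--Bayes Performance Guarantee}\label{sec:theorem}
This section describes the data, states the theorem, and proves it in full.

\subsection{Data-Generating Process}
The dataset $\mathcal S$ holds $n$ i.i.d.\ trajectories for each $\pi\in\Pi$,
with costs $Z_\pi^{(1)},\ldots,Z_\pi^{(n)}$. Any dependence between the
trajectories of different controllers is allowed. The empirical costs are
\begin{equation*}
\widehat C(\pi):=\frac1n\sum_{i=1}^nZ_\pi^{(i)},\qquad
\widetilde C(\cP):=\sum_{\pi\in\Pi}\cP(\pi)\widehat C(\pi).
\end{equation*}

\subsection{PAC--Bayes Bound and Its Proof}

\begin{theorem}[Luo, Pu, Manton, and Zhu~\cite{luo}]\label{thm:main}
Let Assumptions~\ref{ass:system}--\ref{ass:noise} hold. Put
$d:=\max\{1,p_x,p_up_\pi\}$, $b:=\max\{1,p_\pi\}$, $q_t:=4bd^{T-t}$, and
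$h:=q_0$, and assume that $\E(1+\|x_0\|)^h\le M_0<\infty$. Starting from
$r_0:=(M_0-1)^{1/h}$, set
\begin{align*}
M_w(v)&:=2n_w(2n_w\sigma_w^2)^{v/2}\,\Gamma(1+v/2),\\
r_{t+1}&:=a_0+a_1r_t^{p_x}
 +a_3\min_{k\in\{q_{t+1},h\}}M_w(p_wk)^{1/k}\\
&\qquad+2^{\max\{p_u-1,0\}}a_2
 \bigl(a_4^{p_u}+a_5^{p_u}r_t^{p_up_\pi}\bigr),\\
\nu_t&:=a_4+a_5r_t^{p_\pi},\\
B_c&:=\Bigl(\|Q\|\sum_{t=0}^{T}r_t^2+\|R\|\sum_{t=0}^{T-1}\nu_t^2\Bigr)^2 .
\end{align*}
Before the data are drawn, fix a prior $\cP_0$ on $\Pi$, a nonempty finite
set $\Lambda\subset(0,\infty)$, and $\delta\in(0,1)$. Then, on an event of
probability at least $1-\delta$, all $\cP\ll\cP_0$ and all
$\lambda\in\Lambda$ satisfy
\begin{equation}\label{eq:bound}
\bar C(\cP)\le\widetilde C(\cP)+\frac{\lambda B_c}{2n}
+\frac{\KL(\cP\Vert\cP_0)+\ln(|\Lambda|/\delta)}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1 (disturbance).}
Fix $t$ and $v>0$, and let $Y:=\max_j|w_{t,j}|/(\sigma_w\sqrt v)$. Since
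$Y\le e^{Y-1}$, Assumption~\ref{ass:noise} gives
\begin{equation*}
\E Y^v\le e^{-v}\sum_{j,\pm}\E e^{\pm\sqrt v\,w_{t,j}/\sigma_w}
\le2n_we^{-v/2}.
\end{equation*}
Now $\|w_t\|\le\sigma_w\sqrt{n_wv}\,Y$, and for $s=v/2$ we have
$(s/e)^s=\int_s^\infty s^se^{-z}\,dz\le\Gamma(1+s)$. Hence
\begin{equation}\label{eq:noise}
\E\|w_t\|^v\le2n_w(n_w\sigma_w^2v/e)^{v/2}\le M_w(v).
\end{equation}

\emph{Step 2 (trajectory).}
Since the $L^s$ norm of $\|Y_i\|^{p}$ is $\|Y_i\|_{sp}^{p}$, Minkowski's and
Lyapunov's inequalities give the rule
\begin{equation}\label{eq:rule}
\Bigl\|c_0+\sum_ic_i\|Y_i\|^{p_i}\Bigr\|_s
\le c_0+\sum_ic_i\|Y_i\|_{s_i}^{p_i}
\end{equation}
for any random vectors $Y_i$, whenever $c_i\ge0$, $p_i>0$, $s\ge1$, and
$s_i\ge sp_i$. Fix $\pi$. We claim that, along the trajectory,
\begin{equation}\label{eq:claim}
\|x_t\|_{q_t}\le r_t,\qquad\|u_t\|_{q_t/p_\pi}\le\nu_t .
\end{equation}
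All the orders here are at least $4$. The bound on $x_0$ follows from
$1+z^h\le(1+z)^h$ for $z\ge0$. For $t<T$, the bound on $x_t$ gives the bound
on $u_t$, by~\eqref{eq:rule} applied to Assumption~\ref{ass:controller} with
$s=q_t/p_\pi$. Next apply~\eqref{eq:rule} to Assumption~\ref{ass:system} with
$s=q_{t+1}=q_t/d$. Since $sp_x\le q_t$ and $sp_u\le q_t/p_\pi$, we get
\begin{equation*}
\|x_{t+1}\|_{q_{t+1}}\le
a_0+a_1r_t^{p_x}+a_2\nu_t^{p_u}+a_3\|w_t\|_{p_wk}^{p_w}
\end{equation*}
for every $k\ge q_{t+1}$. For the $k$ that attains the minimum in $r_{t+1}$,
the right side is at most $r_{t+1}$, by~\eqref{eq:noise} and
$(y+z)^p\le2^{\max\{p-1,0\}}(y^p+z^p)$ for $y,z\ge0$. This
proves~\eqref{eq:claim} by induction. Finally,
$Z_\pi\le\|Q\|\sum_t\|x_t\|^2+\|R\|\sum_t\|u_t\|^2$, so~\eqref{eq:rule} with
$s=2$ and~\eqref{eq:claim} give $\E Z_\pi^2\le B_c$.

\emph{Step 3 (data).}
Let $\lambda\in\Lambda$ and $\eta:=\lambda/n$. As $e^{-z}\le1-z+z^2/2$ for
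$z\ge0$,
\begin{equation*}
\E e^{-\eta Z_\pi}\le1-\eta C(\pi)+\tfrac12\eta^2B_c
\le e^{-\eta C(\pi)+\eta^2B_c/2}.
\end{equation*}
By independence,
$\E e^{-\lambda\widehat C(\pi)}=(\E e^{-\eta Z_\pi})^n$. Thus the weight
\begin{equation*}
W_\lambda(\pi):=\frac{\delta\,\cP_0(\pi)}{|\Lambda|}
\exp\Bigl(\lambda[C(\pi)-\widehat C(\pi)]-\frac{\lambda^2B_c}{2n}\Bigr)
\end{equation*}
has mean at most $\delta\,\cP_0(\pi)/|\Lambda|$. By Markov's inequality,
$\sum_{\lambda,\pi}W_\lambda(\pi)\le1$ with probability at least $1-\delta$.
On this event, take any $\lambda\in\Lambda$ and $\cP\ll\cP_0$. Summing over
the support of $\cP$ and using $\ln z\le z-1$, we obtain
\begin{equation*}
\sum_\pi\cP(\pi)\ln\frac{W_\lambda(\pi)}{\cP(\pi)}
\le\sum_\pi W_\lambda(\pi)-1\le0 .
\end{equation*}
By the definition of $W_\lambda$, the first sum equals $\lambda$ times the
difference between the left and right sides of~\eqref{eq:bound}.
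\end{proof}

\begin{remark}[A smaller constant]\label{rem:constant}
The comparisons involving $\Gamma(1+s)$, $(1+z)^h$, and
$2^{\max\{p-1,0\}}$ are used only to match the constants of~\cite{luo}.
Without them, the same proof gives~\eqref{eq:bound} for any finite
$r_0\ge\|x_0\|_h$ and
\begin{align*}
r_{t+1}={}&a_0+a_1r_t^{p_x}+a_2\nu_t^{p_u}\\
&+a_3\inf_{k\ge q_{t+1}}(2n_w)^{1/k}(n_w\sigma_w^2p_wk/e)^{p_w/2},
\end{align*}
with $\nu_t$ and $B_c$ formed from $r_t$ as before. In the scalar example
of~\cite[Sec.~V-D]{luo}, the disturbance term drops from $0.2$ to about
$0.144$. With the same $r_0$, this lowers $B_c$ from about $91.9$ to about
$74.0$.
\end{remark}

\section{Comparison with the Original Proof}\label{sec:comparison}

Each step above removes intermediate results from the proof
in~\cite[App.~A]{luo}.

\noindent\textbf{Disturbance.}
The original proof passes from exponential moments to tails and back to
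moments. This takes an optimized Chernoff bound, union bounds over signs and
over coordinates, the tail-integral formula, and a change of variables to a
Gamma integral. Step~1 avoids tails altogether. It evaluates
Assumption~\ref{ass:noise} at the two points $\pm\sqrt v/\sigma_w$, and the
resulting estimate is sharper.

\noindent\textbf{Trajectory.}
The original proof first eliminates the input to form a closed-loop growth
inequality. Because the cost contains the input, it must estimate the input
again after the induction. Step~2 instead gives $u_t$ its own moment order
$q_t/p_\pi$, which is large enough both for the next state and for the cost.
The input is therefore estimated once, and the assumptions are used as they
are stated.

\noindent\textbf{Data.}
The original proof checks that a quadratic is positive in order to take its
logarithm, controls a log-partition function for each $\lambda$, takes a
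union bound, and proves and applies the Donsker--Varadhan inequality. Step~3
rests on the same principle, but puts $\delta$, $\Lambda$, and the prior into
one family of weights. Once their total is at most one, the bound is a single
use of $\ln z\le z-1$.

\begin{remark}[Why a moment estimate remains]
Both proofs estimate a second moment of the cost, and the theorem itself
contains such an estimate. Suppose that $B_c>0$, and take $\Pi=\{\pi\}$,
$\Lambda=\{z\sqrt n/B_c\}$, and $\delta=e^{-z^2/(2B_c)}$ with $z>0$.
Then~\eqref{eq:bound} says that $\sqrt n\,[C(\pi)-\widehat C(\pi)]$ exceeds
$z$ with probability at most $e^{-z^2/(2B_c)}$. Letting $n\to\infty$ by the
central limit theorem, and then $z\to\infty$, recovers
$\operatorname{Var}Z_\pi\le B_c$.
\end{remark}

\section{Conclusion and Future Work}
The PAC--Bayes bound of~\cite{luo} follows, with its original constants, from
scalar inequalities and those of Minkowski, Lyapunov, and Markov. Even the
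improved constant of Remark~\ref{rem:constant} reflects worst-case growth.
Since Step~3 uses the dynamics only through $\E Z_\pi^2\le B_c$, a natural
next step is to replace Step~2 by an estimate that exploits closed-loop
stability.

\end{document}
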